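# Sharp Limits on Off-Policy Confidence Bounds from the Importance Weighted Returns of Many Behavior Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomas, Theocharous, and Ghavamzadeh (2015) bound the performance of a policy from below by applying a concentration inequality for independent variables to importance weighted returns. We determine how far this approach can be improved when $k$ behavior policies contribute $m$ trajectories each, and only an unidentified fraction of them is guaranteed to cover the evaluation policy. Fix that fraction (at most $1/9$), the range of its returns, the true performance and the confidence level, and let $k$ be large. The best worst-case gap between the bound and the true performance then has order

- $m^{-1}+(m\ln k)^{-1/2}$ for bounds that remain valid under martingale dependence;
- $m^{-1}+(m\ln^3k)^{-1/2}$ for bounds that remain valid for all independent data;
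- $m^{-2}+(m\ln^3k)^{-1/2}$ for bounds that may assume that returns from one policy are identically distributed.

A new inequality built from Chebyshev polynomials attains the last two rates. We also give examples in which each step down this list turns a constant gap into a polynomially small one. The lower bounds concern methods that cannot evaluate one behavior policy on the trajectories of another.

## Introduction

This paper asks how much of a policy's performance can be certified from importance weighted returns collected by many behavior policies. The inequality of Thomas, Theocharous, and Ghavamzadeh (2015) was designed for such data. It needs no known upper bound on the returns and does not require them to be identically distributed. It even allows their means to fall below the performance being bounded, as happens when a behavior policy never takes some useful action.

These features keep the bound valid when some behavior policies are poor, but they do not keep it tight. If only a fraction $\alpha$ of the policies is good, the sample mean may be only $\alpha$ times the true performance. With few trajectories per policy, the good policies also cannot be reliably identified.

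Later work sharpened the inequality by betting (Waudby-Smith and Ramdas 2024; Waudby-Smith et al. 2024), by symmetric polynomials (Ming et al. 2026), and by proving Gaffke's conjecture (Vlassis and Thomas 2026). None of these guarantees requires identical distributions. We prove that, in our setting, this generality forces a gap of order at least $1/m$, however many policies there are. We then construct a bound whose gap falls to order $1/m^2$ as the number of policies grows. Theorem 2 gives matching upper and lower bounds in all the parameters, for large $k$, $k^{-1/10}\le\alpha\le1/9$, and error probabilities between $1/k$ and $1/4$.

Our approach is to estimate a polynomial of each policy's mean and average the estimates over policies. Polynomial estimators and moment matching are established tools (Juditsky and Nemirovski 2002; Cai and Low 2011; Wu and Yang 2019). The quadratic gain is of the kind that the Lanczos method has over power iteration (Kuczyński and Woźniakowski 1992).

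The closest earlier results concern parametric models. Blanchard, Carpentier, and Gutzeit (2018) prove a lower bound with a factor $(\ln k)^{-3/2}$ for testing whether $k$ Gaussian means are nonpositive, without a matching upper bound. One of our three lower bounds adapts their argument. Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) learn a population of binomial parameters in Wasserstein distance, at rates that correspond to the slowest of our three. Brennan, Vinayak, and Jamieson (2020) bound the fraction of means above a threshold.

Vovk and Wang (2022) show with two-variable examples that independence permits procedures that martingale arguments do not. We quantify this difference, and the further difference made by identical distributions.

We first describe the polynomial estimates and derive the inequality. We then prove that its rates are optimal and give examples that separate the assumptions.

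## Preliminaries

Let $\rho\in(0,1]$ be the expected normalized return of the evaluation policy. Each of $k$ fixed behavior policies generates $m$ independent trajectories. Let $X_{ji}\ge0$ be the importance weighted return of trajectory $i$ from policy $j$. We call $X_j=(X_{j1},\dots,X_{jm})$ a *row* of the array $X$. The entries of a row are identically distributed, and $\mathbb E[X_{ji}]\le\rho$ without any support assumption (Thomas, Theocharous, and Ghavamzadeh 2015, Appendix).

A concentration inequality may use all or part of this structure. For $u\ge0$ we consider four increasing families of laws of a nonnegative array:

- $\mathcal P_{\rm iid}(u)$: the entries are independent, identically distributed within each row, and have means at most $u$.
- $\mathcal P_{\rm ind}(u)$: the entries are independent and have means at most $u$.
- $\mathcal P_{\rm loo}(u)$: each entry has conditional mean at most $u$ given all the other entries ("leave one out").
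- $\mathcal P_{\rm seq}(u)$: each entry has conditional mean at most $u$ given the earlier entries, read row by row.

A possibly randomized statistic $\hat\rho(X)$ is *$*$-valid* if $\Pr(\hat\rho>u)\le\delta$ for every $u\in[0,1]$ and every law in $\mathcal P_*(u)$.

All bounds will be judged on the same instances. Fix $b\ge2$, and call a row *good* if its entries have mean $\rho$ and lie in $[0,b]$. Let $\mathcal M$ be the set of laws in $\mathcal P_{\rm iid}(\rho)$ with at least $\alpha k$ good rows. Nothing more is assumed about the other rows.

The *optimal gap* $\varepsilon_*$ is the infimum of the $\varepsilon\in[0,1]$ for which some $*$-valid $\hat\rho$ satisfies

$$\Pr\big(\hat\rho\ge(1-\varepsilon)\rho\big)\ge1-\delta\quad\text{for every law in }\mathcal M .$$

Since the families are nested, $\varepsilon_{\rm iid}\le\varepsilon_{\rm ind}\le\varepsilon_{\rm loo}\le\varepsilon_{\rm seq}$. This definition lets $\hat\rho$ be designed for $(\rho,b,\alpha)$, which strengthens our lower bounds. Remark 1 removes this knowledge from the upper bounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

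## Generating Unbiased Estimates of Polynomials

Let $F(t)=\sum_{r=0}^na_rt^r$ with $n\le m$. Its *polar form* in $m$ variables is

$$\tilde F(y_1,\dots,y_m):=\sum_{r=0}^na_r\frac{e_r(y)}{\binom mr},$$

where $e_r$ is the $r$th elementary symmetric polynomial. The polar form is affine in each variable, and $\tilde F(t,\dots,t)=F(t)$. Checking monomials shows that, for a set $S$ of $s$ variables, $\binom ms\partial_S\tilde F$ is the polar form of $F^{(s)}/s!$ in the other $m-s$ variables.

Suppose that $Y_1,\dots,Y_m$ are independent, with mean vector $\mathbf t$ and variances at most $v$. The expansion

$$\tilde F(Y)=\sum_S\partial_S\tilde F(\mathbf t)\prod_{i\in S}(Y_i-t_i)$$

has orthogonal terms. Hence, if $\binom ms|\partial_S\tilde F(\mathbf t)|\le B_s$ whenever $|S|=s$, then

$$\mathbb E[\tilde F(Y)]=\tilde F(\mathbf t),\qquad \mathbb E[\tilde F(Y)^2]\le\sum_{s=0}^n\frac{B_s^2v^s}{\binom ms}.\tag{1}$$

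We use two choices of $F$: the monomial $t^n$, and the shifted Chebyshev polynomial $F_n(t):=T_n(2t-1)$. For either choice, define

$$\tau_s:=\frac{F^{(s)}(1)}{s!},\qquad V(v):=\sum_{s=0}^n\frac{\tau_s^2v^s}{\binom ms}.$$

For the monomial, $\tau_s=\binom ns$. For $F_n$, standard identities (Rivlin 1990) give

$$F_n(\cos^2\psi)=\cos2n\psi,\qquad F_n(\cosh^2\psi)=\cosh2n\psi,$$

$$\tau_s=\frac{4^s}{(2s)!}\prod_{i=0}^{s-1}(n^2-i^2)\le\frac{(2n)^{2s}}{(2s)!}.$$

Both polynomials have $F(1)=1$ and all their roots $\zeta_i$ in $[0,1)$. The ratio $F^{(s)}(t)/(s!F(t))$ equals $e_s$ evaluated at the numbers $1/(t-\zeta_i)$, so it is nonincreasing for $t\ge1$. Therefore

$$0\le F^{(s)}(t)/s!\le\tau_sF(t)\qquad(t\ge1).\tag{2}$$

If the entries of a row have different means, we must also control $\tilde F_n$ away from the diagonal. The cost of doing so is

$$\kappa(m,n):=\frac{\binom{2m}{m}}{\binom{2m}{m+n}}=\prod_{i=1}^n\Big(1+\frac n{m-n+i}\Big),$$

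which is at most $e^{2n^2/m}$ when $n\le m/2$.

**Lemma 1.** *Let $0\le s\le n\le m$. The polar form of $F_n^{(s)}/s!$ in $m-s$ variables has absolute value at most $\kappa(m,n)\tau_s$ on $[0,1]^{m-s}$, and at most $\tau_s$ on the diagonal of this cube.*

*Proof.* First let $s=0$. The diagonal bound is $|F_n|\le1$ on $[0,1]$. For the other bound it suffices to check the vertices of the cube. Let $f_l$ be the value of $\tilde F_n$ at a vertex with $l$ zeros. Applying (1) to Bernoulli variables gives

$$F_n(t)=\sum_l\binom mlf_l\,t^{m-l}(1-t)^l.$$

Let $\phi$ be uniform on $[0,2\pi]$. The Fourier expansion of $\cos^{2m}$ gives

$$\mathbb E\big[\cos^{2m}(\phi-\psi)\cos2n\phi\big]=4^{-m}\binom{2m}{m+n}\cos2n\psi .$$

Expand $(\cos\phi\cos\psi+\sin\phi\sin\psi)^{2m}$. The terms that are odd in $\sin\phi$ contribute zero. Setting $t=\cos^2\psi$ and comparing coefficients of $t^{m-l}(1-t)^l$, we obtain

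$$4^{-m}\binom{2m}{m+n}\binom mlf_l=\binom{2m}{2l}\,\mathbb E\big[\cos^{2m-2l}\phi\,\sin^{2l}\phi\,\cos2n\phi\big].$$

(This is the eigenfunction relation of a Bernstein–Durrmeyer operator; see Berens and Xu 1991.) The right side is largest in absolute value at $n=0$, where $f_l=1$. Thus $|f_l|\le\kappa(m,n)$.

Now let $s\ge1$. Since $T_n'(\cos\phi)=n\sum_{i=0}^{n-1}\cos((n-1-2i)\phi)$, induction shows that $F_n^{(s)}/s!$ is a nonnegative combination of $F_0,\dots,F_{n-s}$. Evaluating at $1$ shows that the weights sum to $\tau_s$. Apply the case $s=0$ to each term. The claim follows because $\kappa$ increases in its second argument and

$$\frac{\kappa(m-1,n-1)}{\kappa(m,n)}=\frac{m^2}{(m+n)(m+n-1)}\le1.\qquad\blacksquare$$

## Concentration Inequality

We begin by placing three kinds of existing bound in the families above.

**Truncated empirical Bernstein:** The bound of Thomas, Theocharous, and Ghavamzadeh (2015), which builds on Maurer and Pontil (2009), is ind-valid. With a common truncation threshold it never exceeds the sample mean.

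**Betting:** One-sided betting bounds are seq-valid, because the bettor's wealth is a supermartingale under $\mathcal P_{\rm seq}(u)$.

**Symmetric polynomials and Gaffke's bound:** The bound of Ming et al. (2026), based on the statistics $e_r$, is loo-valid. They call this dependence condition co-validity. Gaffke's bound is ind-valid (Vlassis and Thomas 2026).

Our inequality keeps the truncation step of the first bound and adds two observations. **1)** A statistic that tests the level $u$ need not increase with a row's mean. Its expectation only has to stay bounded up to $u$ and grow quickly beyond $u$. **2)** The more we assume about a row, the more polynomials have this property.

**Theorem 1.** *Fix $u,c,M>0$, $\delta\in(0,1)$ and an integer $1\le n\le m$. Let*

$$(F,K):=\begin{cases}(F_n,\,1)&\text{if }*={\rm iid},\\ (F_n,\,\kappa(m,n))&\text{if }*={\rm ind},\\ (t^n,\,1)&\text{if }*={\rm seq}.\end{cases}$$

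*Let $Y_{ji}:=\min\{X_{ji},c\}/u$, let $W_j:=\tilde F(Y_j)/K$, and let $Z_j$ be $W_j$ clipped to $[-M,M]$. Under every law in $\mathcal P_*(u)$, with probability at least $1-\delta$,*

$$\frac1k\sum_{j=1}^kZ_j\le1+\underbrace{\frac{V(c/u)}{4M}}_{\text{clipping bias}}+\underbrace{M\sqrt{\frac{2\ln(1/\delta)}k}}_{\text{sampling error}}.\tag{3}$$

*Proof.* In the first two cases the $Y_{ji}$ are independent, with means in $[0,1]$ and variances at most $c/u$. By (1) and Lemma 1, $\mathbb E[W_j]\le1$ and $\mathbb E[W_j^2]\le V(c/u)$. Also,

$$|Z_j-W_j|=(|W_j|-M)_+\le W_j^2/(4M).\tag{4}$$

So $\mathbb E[Z_j]\le1+V(c/u)/(4M)$, and Hoeffding's inequality gives (3).

In the third case, $W_j$ is an average of products of distinct entries of $Y_j$. Removing factors from last to first shows that each product has conditional mean at most one given the earlier rows. Since $0\le Z_j\le\min\{W_j,M\}$, the Azuma–Hoeffding inequality gives (3). ∎

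We say that $u$ is *rejected* when (3) fails. The statistic that equals $u$ upon rejection and $0$ otherwise is $*$-valid, because $\mathcal P_*(u')\subseteq\mathcal P_*(u)$ for $u'\le u$.

## Optimal Rates

Define

$$L:=\ln k,\qquad A:=\ln\frac1\alpha,\qquad N:=\frac{m\rho}b,$$

$$d:=\frac L{\ln(e+L/N)},\qquad D:=d\max\Big\{1,\sqrt{N/L}\Big\}.$$

Here $N$ is the expected number of nonzero entries in a good row that takes values in $\{0,b\}$. If $N\ge L$, then $L/2\le d\le L$. If $N\le L$, then $D=d\le L$. In both cases $D\ge\sqrt{NL}/2$; in the second this follows from $\ln(e+x)\le2\sqrt x$ for $x\ge1$.

**Theorem 2.** *There is an absolute constant $k_0$ such that, for all $k\ge k_0$, $m\ge1$, $\rho\in(0,1]$, $b\ge2$, $\alpha\in[k^{-1/10},1/9]$ and $\delta\in[1/k,1/4]$,*

$$\varepsilon_{\rm seq}\asymp\varepsilon_{\rm loo}\asymp\min\Big\{1,\ \frac Am+\frac AD\Big\},$$

$$\varepsilon_{\rm ind}\asymp\min\Big\{1,\ \frac Am+\frac{A^2}{dD}\Big\},$$

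$$\varepsilon_{\rm iid}\asymp\min\Big\{1,\ \frac{A^2}{m^2}+\frac{A^2}{dD}\Big\}.$$

For fixed $\alpha$ and $\rho/b$, these are the rates stated in the abstract.

### Proof of the Upper Bounds

We first determine how large a degree the data can support.

**Lemma 2.** *There is an absolute constant $\gamma>0$ such that $V(8b/\rho)\le k^{1/8}$ if either $F=t^n$ and $n\le\min\{m,\gamma D\}$, or $F=F_n$ and $n\le\min\{m,\gamma\sqrt{dD}\}$.*

*Proof.* Put $a=1$ for the monomial and $a=3$ for $F_n$, so that $\tau_s^2\le(en/s)^{(a+1)s}$ for $s\ge1$. Since $\binom ms\ge(m/s)^s$, we have, with $C_0=8e^4$,

$$V(8b/\rho)\le1+\sum_{s=1}^n\Big(\frac{C_0n^{a+1}}{s^aN}\Big)^s.$$

We will use the bound $1+\sum_{s\ge1}(x/s)^{as}\le\sum_{s\ge0}(x^s/s!)^a\le e^{ax}$.

If $N\ge L$, then $n^{a+1}\le\gamma^{a+1}NL^a$. Hence $\ln V\le a(C_0\gamma^{a+1})^{1/a}L$.

If $N\le L$, then $n\le\gamma d$. For $\gamma\le1/C_0$, the $s$th term is at most $(n/s)^{as}(L/N)^n$. Hence $V\le e^{3n}(L/N)^n\le(e+L/N)^{4n}\le k^{4\gamma}$.

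A small enough $\gamma$ works in both cases. ∎

Choose $n$ to be the integer part of

$$\begin{cases}\min\{m,\ \gamma D\}&\text{if }*={\rm seq},\\ \min\{m/2,\ \sqrt{mA},\ \gamma\sqrt{dD}\}&\text{if }*={\rm ind},\\ \min\{m,\ \gamma\sqrt{dD}\}&\text{if }*={\rm iid}.\end{cases}$$

If $n=0$, the claimed rate has constant order and there is nothing to prove. Otherwise define $\eta>0$ by $F(1+\eta)=10K/\alpha$. We show that $\varepsilon_*\le\eta$, for which we may assume that $\eta\le1$.

Take $M=k^{1/4}$, any $c\in[b,2b]$, and any $u\in[\rho/2,\rho]$ such that

$$10/\alpha\le F(\rho/u)/K\le20/\alpha.\tag{5}$$

The choice $u=\rho/(1+\eta)$ qualifies. By Lemma 2, the right side of (3) is less than $2$ for large $k$.

Consider a law in $\mathcal M$. The entries of $Y_j$ have a common mean $t_j\le\rho/u\le2$, and variance at most $(c/u)t_j\le8b/\rho$. There are two cases.

- If $t_j\le1$, then $\mathbb E[Z_j]\ge-2$. For $F_n$ this follows from (1), (4) and Lemmas 1 and 2. For the monomial, $Z_j\ge0$.
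- If $t_j>1$, put $g=F(t_j)/K\in(0,20/\alpha]$. By (1) and (2), $\mathbb E[W_j]=g$ and $\mathbb E[W_j^2]\le k^{1/8}g^2$. Since $\alpha\ge k^{-1/10}$, (4) gives $\mathbb E[Z_j]\ge g-k^{1/8}g^2/(4M)\ge g/2$ for large $k$.

Good rows have $t_j=\rho/u$, so each has $\mathbb E[Z_j]\ge5/\alpha$. The left side of (3) therefore has mean at least $5-2=3$. By Hoeffding's inequality, $u$ is rejected except with probability $e^{-\sqrt k/2}\le\delta$. This proves that $\varepsilon_*\le\min\{1,\eta\}$.

For $x\in[0,1]$ we have $(1+x)^n\ge e^{nx/2}$ and

$$F_n(1+x)=\cosh(2n\operatorname{arsinh}\sqrt x)\ge\tfrac12e^{n\sqrt x}.$$

Also $\ln(20/\alpha)\le3A$, and $\ln K\le2A$ in the independent case. Taking $x=\min\{1,\eta\}$ gives

$$\varepsilon_{\rm seq}\le6A/n,\qquad\varepsilon_{\rm ind}\le(5A/n)^2,\qquad\varepsilon_{\rm iid}\le(3A/n)^2.$$

Substituting the three values of $n$ gives the upper bounds. In the independent case an extra term $A^2/m^2$ appears, but it is at most $A/m$ unless both exceed one. ∎

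### Proof of the Lower Bounds

Let $p:=\rho/b\le1/2$. In every construction, a row is $b$ times a vector of $m$ bits. Write $\mathsf B_\theta$ for the law of $m$ independent Bernoulli$(\theta)$ bits, $\mathsf B_G$ for its mixture over $\theta\sim G$, and $\langle x\rangle$ for a point mass at $x$.

**Lemma 3.** *Let $\delta\le1/4$, and let $G$ be a law on $[0,p]$ with mass $\beta$ at $p$, where $\Pr({\rm Bin}(k,\beta)\ge\alpha k)\ge0.9$. Let $Q$ be within total variation distance $1/(10k)$ of $\mathsf B_G$. If the law of $k$ independent rows drawn from $Q$ is a mixture of laws in $\mathcal P_*((1-\varepsilon)\rho)$, then $\varepsilon_*\ge\varepsilon$.*

*Proof.* Suppose that a valid $\hat\rho$ achieves a smaller gap. The event $\hat\rho>(1-\varepsilon)\rho$ then has probability at least $0.9\cdot0.75$ under $\mathsf B_G^{\otimes k}$, and at most $0.25$ under $Q^{\otimes k}$. This is impossible, because these laws are within distance $0.1$. ∎

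We take $\beta=\sqrt\alpha\in[3\alpha,1/3]$. The binomial condition holds for large $k$ by Chebyshev's inequality. Both $\ln\frac{1-\beta}\beta$ and $\operatorname{arcosh}\beta^{-1/2}$ are at least $A/4$.

**Construction 1 (independent entries):** Let

$$\varepsilon=\tanh\Big(\frac1{2m}\ln\frac{1-\beta}\beta\Big),\qquad q=(1-\varepsilon)p,\qquad p'=\frac q{1+\varepsilon},$$

and let $G=\beta\langle p\rangle+(1-\beta)\langle p'\rangle$. As signed measures on a single bit,

$${\rm Ber}(p)=\frac{{\rm Ber}(q)-\varepsilon\langle0\rangle}{1-\varepsilon},\qquad{\rm Ber}(p')=\frac{{\rm Ber}(q)+\varepsilon\langle0\rangle}{1+\varepsilon}.$$

Let $Q_S$ be the product law whose bits are zero on $S$ and Bernoulli$(q)$ elsewhere. Expanding the $m$-fold products gives

$$\mathsf B_G=\sum_{S\subseteq\{1,\dots,m\}}\varepsilon^{|S|}\left(\frac{(-1)^{|S|}\beta}{(1-\varepsilon)^m}+\frac{1-\beta}{(1+\varepsilon)^m}\right)Q_S.$$

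By the choice of $\varepsilon$, the coefficient vanishes when $|S|$ is odd and is positive when $|S|$ is even. So $\mathsf B_G$ is exactly a mixture of product laws whose bits have means at most $q$. Lemma 3 with $Q=\mathsf B_G$ gives

$$\varepsilon_{\rm ind}\ge\tanh\big(A/(8m)\big)\gtrsim\min\{1,A/m\}.\tag{6}$$

**Construction 2 (identically distributed entries):** For an integer $r\ge1$ and a width $w\in(0,1]$, let

$$\psi=\frac{\operatorname{arcosh}\beta^{-1/2}}r,\qquad\varepsilon=w\tanh^2\psi,\qquad I=[(1-w)p,\,(1-\varepsilon)p].$$

The increasing affine map from $I$ onto $[0,1]$ sends $p$ to $\cosh^2\psi$. Let $P$ be $F_r$ composed with this map. Then $P(p)=\cosh2r\psi=2/\beta-1$, and $P(x_i)=(-1)^i$ at some points $x_0>\dots>x_r$ of $I$.

Lagrange interpolation gives numbers $\ell_i$ with $f(p)=\sum_i\ell_if(x_i)$ for every polynomial $f$ of degree at most $r$. Since $p>x_0$, the sign of $\ell_i$ is $(-1)^i$. Taking $f=1$ and $f=P$ gives $\sum\ell_i=1$ and $\sum|\ell_i|=2/\beta-1$. Therefore

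$$G=\beta\langle p\rangle+\beta\sum_{i\text{ odd}}|\ell_i|\langle x_i\rangle,\qquad H=\beta\sum_{i\text{ even}}\ell_i\langle x_i\rangle$$

are probability laws with the same first $r$ moments. We apply Lemma 3 twice, with $Q=\mathsf B_H$.

First take $r=m$ and $w=1$. Then $\mathsf B_G=\mathsf B_H$, so

$$\varepsilon_{\rm iid}\ge\tanh^2\big(A/(4m)\big)\gtrsim\min\{1,A^2/m^2\}.\tag{7}$$

Next take $r=\lceil12d\rceil$ and $w=d/D$, so that $\lambda:=Nw^2=\min\{N,L\}$. The density of $\mathsf B_\theta$ with respect to $\mathsf B_p$ at a bit vector $y$ is

$$\prod_{i=1}^m\Big(1+\frac{(\theta-p)(y_i-p)}{p(1-p)}\Big).$$

By orthogonality, the squared $L^2(\mathsf B_p)$ distance between the densities of $\mathsf B_G$ and $\mathsf B_H$ is

$$\sum_{s>r}\binom ms\frac{\big(\int(\theta-p)^s\,{\rm d}(G-H)\big)^2}{(p(1-p))^s}\le\sum_{s>r}\frac{(2\lambda)^s}{s!}\le z^{-r}e^{2\lambda z}$$

for every $z\ge1$. The first inequality holds because the integrals against $G$ and $H$ have the same sign and absolute value at most $(wp)^s$.

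With $z=e+L/N$ we have $z^{-r}\le k^{-12}$ and $\lambda z\le4L$. The total variation distance is therefore at most $k^{-2}$, and

$$\varepsilon_{\rm iid}\ge\frac dD\tanh^2\frac A{4\lceil12d\rceil}\gtrsim\min\Big\{\frac dD,\frac{A^2}{dD}\Big\}=\min\Big\{1,\frac{A^2}{dD}\Big\}.\tag{8}$$

For the last equality, either $N\le L$ and $d=D$, or $N>L$ and $A\le L/10\le d$.

**Construction 3 (conditional means):** Let $\varepsilon=\min\{1/4,\,A/(200D)\}$, $p'=(1-2\varepsilon)p$, and $G=\beta\langle p\rangle+(1-\beta)\langle p'\rangle$. Let $Q$ be $\mathsf B_G$ conditioned on having at most $N+6D$ ones.

By Chernoff's bound, the discarded event has probability at most

$$\exp\big(N(z-1)-(N+6D)\ln z\big)$$

for every $z\ge1$. If $N\le L$, the choice $z=e+L/N$ makes the exponent at most $3L-6L$. If $N\ge L$, the choice $\ln z=\sqrt{L/N}$ makes it at most $L-3L$. Thus $Q$ is within distance $k^{-2}$ of $\mathsf B_G$.

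Now condition, under $Q$, on all the bits but one, and suppose that they contain $s$ ones. If $s+1>N+6D$, the remaining bit is zero. Otherwise its conditional mean is the same as under $\mathsf B_G$, namely the posterior mean of $\theta$. The log likelihood ratio of $p$ against $p'$ is

$$(m-1)\,{\rm kl}(p\|p')+\big(s-(m-1)p\big)\ln\frac{p(1-p')}{p'(1-p)},$$

where ${\rm kl}$ is the Bernoulli relative entropy. Since $\theta(1-\theta)\ge p/4$ on $[p',p]$, we have ${\rm kl}(p\|p')\le16\varepsilon^2p$, and the logarithm lies in $[0,8\varepsilon]$. Also $s-(m-1)p\le6D$. Using $D^2\ge NL/4$ and $A\le L/10$, the log likelihood ratio is at most

$$16N\varepsilon^2+48D\varepsilon\le A/4\le\ln\frac{1-\beta}\beta .$$

So the posterior probability of $p$ is at most $1/2$, and the posterior mean is at most $(1-\varepsilon)p$. Lemma 3 gives

$$\varepsilon_{\rm loo}\gtrsim\min\{1,A/D\}.\tag{9}$$

Combining (6)–(9) with the ordering of the four gaps completes the proof of Theorem 2. ∎

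**Remark 1:** The upper bounds need no knowledge of $\rho$, $b$ or $\alpha$, and no pilot sample, provided that $\ln(mb/\rho)\le k^{1/4}$. Run the test for all positive integers $i,j,c,n$ with $i\le j$ and $n\le m$, using $u=i/j$, $M=k^{1/4}$ and error probability $\delta/(4ijcn)^2$. Report the supremum of the rejected $u$, or zero if there is none. A union bound gives validity.

For the gap, we may assume that $\eta\le1/2$. By (2), $F(t+h)\le F(t)F(1+h)\le2F(t)$ when $t\ge1$ and $0\le h\le1/(4n^2)$. So (5) holds for every $u=\rho/(1+\eta+h)$ with $h$ in this range. These $u$ fill an interval of length at least $\rho/(16m^2)$, which contains a fraction with $j\lesssim m^2/\rho$. For that fraction and $c=\lceil b\rceil$, the right side of (3) is still below $2$ for large $k$. The same proof then gives a gap of at most $\eta+1/(4n^2)$.

**Remark 2:** Bounds (6) and (9) limit inequalities that are valid for a larger family than the problem requires. Bounds (7) and (8) limit the problem itself. The appendix shows that, for integer $b$, they also apply to methods that see every logged state, action, action probability and reward.

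## Examples

### Many Policies with Few Trajectories Each

When $m$ is fixed and $k$ grows, the optimal gap $\varepsilon_{\rm iid}$ has an exact limit.

**Corollary 1.** *Fix $m$, $\rho$, $b$, $\alpha\in(0,1/2)$ and $\delta\in(0,1/4]$. Then*

$$\lim_{k\to\infty}\varepsilon_{\rm iid}=\tanh^2\Big(\frac{\operatorname{arcosh}\alpha^{-1/2}}m\Big),\qquad\liminf_{k\to\infty}\varepsilon_{\rm ind}\ge\tanh\Big(\frac1{2m}\ln\frac{1-\alpha}\alpha\Big).$$

*Proof.* For the lower bounds, use Construction 1, and Construction 2 with $r=m$ and $w=1$. Every fixed $\beta\in(\alpha,1/2)$ satisfies the condition of Lemma 3 for large $k$, so we may let $\beta\downarrow\alpha$.

For the upper bound, use Theorem 1 with $n=m$, $c=b$, $M=k^{1/4}$ and a fixed $u\in(0,\rho)$. The $W_j$ are bounded, so there is no clipping for large $k$, and the right side of (3) tends to one. On $\mathcal M$, the left side has mean at least $\alpha F_m(\rho/u)-(1-\alpha)$. This exceeds one whenever $\rho/u>\cosh^2(m^{-1}\operatorname{arcosh}\alpha^{-1/2})$. By Hoeffding's inequality, every such $u$ is rejected with probability tending to one, uniformly on $\mathcal M$. ∎

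| | $m=3$ | $m=10$ | $m=30$ | $m=100$ |
|---|---|---|---|---|
| Any bound below the sample mean (at least) | 0.888 | 0.888 | 0.888 | 0.888 |
| Any ind-valid bound (at least) | 0.333 | 0.103 | 0.034 | 0.010 |
| Theorem 1, iid case (optimal) | 0.279 | 0.030 | 0.0034 | 0.00031 |

Table 1: Worst-case relative gaps as $k\to\infty$, for $\alpha=1/9$. The first row comes from making every row that is not good equal to zero.

### Two Kinds of Behavior Policy

On particular instances, the families differ by much more than their worst-case rates suggest. Suppose that all returns lie in $\{0,b\}$. Each behavior policy independently has mean $\rho$ with probability $1/9$, and mean $\rho/2$ otherwise. The following result allows bounds that are designed for this instance.

**Theorem 3.** *Fix $\rho\in(0,1]$ and $\delta\in(0,1/4]$.*

*(a) Let $m=3$, fix $b\ge2$, and let $k\to\infty$. Every ind-valid bound exceeds $2\rho/3$ with probability at most $\delta$. Some iid-valid bound is at least $(1-O(k^{-1/2}))\rho$ with probability at least $1-\delta$.*

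*(b) Let $b=\rho m^3$ and $k=m^7$, and let $m\to\infty$. Every loo-valid bound, and hence every seq-valid bound, exceeds $2\rho/3$ with probability at most $\delta+1/m$. Some ind-valid bound is at least $(1-O(m^{-1/2}))\rho$ with probability at least $1-\delta$.*

*Proof.* Construction 1 with $m=3$ and $\beta=1/9$ has $\varepsilon=1/3$ and $p'=p/2$. So the law of the data in (a) is exactly a mixture of laws in $\mathcal P_{\rm ind}(2\rho/3)$, which proves the first claim.

In (b) we have $N=m^{-2}$. Condition each row on having at most three nonzero entries. This changes the law of the array by at most $k\binom m4p^4\le kN^4=1/m$ in total variation. Given three ones among the other bits of its row, a bit is now zero. Given at most two, the posterior odds of $p$ against $p/2$ are at most $2^2/8$, so the bit has conditional mean at most $2p/3$. The conditioned law therefore lies in $\mathcal P_{\rm loo}(2\rho/3)$.

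For the two positive claims, let $\varepsilon\in(0,1)$ and set

$$u=(1-\varepsilon)\rho,\qquad Y_{ji}=\min\{X_{ji},b\}/\rho,\qquad F(t)=(t-1+\varepsilon)(t-\tfrac12)^2.$$

Then $W_j=\tilde F(Y_j)$ is the average of $(Y_{ji}-1+\varepsilon)(Y_{ji'}-\frac12)(Y_{ji''}-\frac12)$ over ordered triples of distinct indices. We bound its mean in three settings.

- On the instance, $\mathbb E[W_j]=\varepsilon/36$.
- Under $\mathcal P_{\rm iid}(u)$, $\mathbb E[W_j]\le0$.
- Under $\mathcal P_{\rm ind}(u)$, the first factor has mean in $[-1,0]$. For any $m-1$ numbers $z_i\in[-\frac12,\frac12]$, the identity $\sum_{i\ne i'}z_iz_{i'}=(\sum z_i)^2-\sum z_i^2$ shows that their average pairwise product is at least $-1/(4(m-2))$. Hence $\mathbb E[W_j]\le1/(4(m-2))\le1/m$.

Since $N\le3/2$, (1) gives $\mathbb E[W_j^2]\lesssim N^{-3}$ in all three settings. By Chebyshev's inequality, with probability at least $1-\delta$ the average of the $W_j$ is within $\Delta=C(\delta kN^3)^{-1/2}$ of its mean, where $C$ is an absolute constant.

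Report $u$ if this average exceeds $\varepsilon/72$, and zero otherwise. Take $\varepsilon=73\Delta$ in (a). Take $\varepsilon=73(\Delta+1/m)$ in (b), where $kN^3=m$. Each bound is then valid and reports $u$ on the instance with probability at least $1-\delta$. ∎

## Conclusion and Future Work

In the parameter range of Theorem 2, we have determined up to constants how much can be certified from the importance weighted returns of many behavior policies. Allowing arbitrary independent data, as the inequality of Thomas, Theocharous, and Ghavamzadeh does, can cost an unbounded factor in the gap. Allowing martingale dependence can cost another.

We did not optimize constants. The $k_0$ produced by the proof is far too large for practical use, although Theorem 1 is valid for every $k$. Numerically optimized polynomials may do much better at realistic sample sizes, and unequal numbers of trajectories per policy remain to be treated.

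Finally, if every behavior policy can be evaluated on every trajectory, then mixture importance weights are available (Veach and Guibas 1995; Agarwal et al. 2017), and our lower bounds do not apply.

## Appendix

Here we realize the two-valued rows in an off-policy evaluation problem whose full log reveals almost nothing beyond the returns. Let $b\ge2$ be an integer.

A trajectory has one step. Its state is $(\ell,z)$, where the label $\ell$ is uniform on $\{1,\dots,J\}$ and $z$ is uniform on $[0,1)$. Each label has a hidden shift $\omega(\ell)\in[0,1)$ and a hidden action $o(\ell)\in\{1,\dots,b\}$. Let $\xi=(z+\omega(\ell))\bmod1$.

The actions are $0,\dots,b$. The reward is one if the action is $0$ and $\xi<\mu$, and zero otherwise. The evaluation policy always takes action $0$, so its performance is $\mu$.

For $x\in[0,\mu]$, the behavior policy $\pi_x$ omits action $o(\ell)$ if $\xi<x$, and omits action $0$ otherwise. It is uniform on the remaining $b$ actions. Whatever the hidden values are, its importance weighted return is $b$ times a Bernoulli$(x/b)$ bit. Taking $x=b\theta$ realizes the two sides of Construction 2, with $\mu=\rho$ for $G$ and $\mu=(1-\varepsilon)\rho$ for $H$.

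Draw the hidden values independently and uniformly. Except with probability $(km)^2/J$, no label occurs twice. Given this event, the states are independent of the bits, and every logged action probability is $1/b$. A bit equal to one is logged as action $0$ with reward one. A bit equal to zero is logged as a uniformly random nonzero action with reward zero.

The log can therefore be simulated from the bits, up to total variation $(km)^2/J$, without knowing $\mu$ or $x$. For large $J$, the proof of Lemma 3 applies to every method that uses this log and is valid for all off-policy evaluation problems.

Missing support is not essential. Giving the omitted action a small probability $\zeta$ restores full support. Outside an event of probability at most $km\zeta$, this only multiplies the logged probabilities by $1-\zeta$. The range of the good rows becomes $b/(1-\zeta)$.
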